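# The Price of Nonnegative Weights in Combinatorial Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

TS-Explore (Wang and Zhu, 2022) lowers the leading term of the complexity of combinatorial pure exploration from the $H_2\log\frac1\delta$ of CLUCB to $H_1\log\frac1\delta$. Here $H_2=wH_1$ and $w$ is the width. It does so by passing Gaussian samples to an offline oracle. These samples can be negative, while oracles such as Dijkstra's algorithm accept only nonnegative weights.

We determine how much of the improvement survives this restriction. With $m$ base arms and polynomially many nonnegative queries, the optimal leading term is
$$\min\{w,\sqrt{m/w}\}\cdot H_1\log\tfrac1\delta,$$
up to a factor $O(\log m)$ that arises only near $m=w^3$. In particular, none of the improvement survives when $m\ge w^{3+\varepsilon}$. Retaining the rate $H_1$ takes exponentially many nonnegative queries, although polynomially many signed queries suffice. We also construct explicit families with a polynomial-time oracle on which no polynomial-time policy improves on $H_2$ by a factor $w^{\varepsilon}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

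## 1 Introduction

In combinatorial pure exploration, a policy samples $m$ base arms and must identify the best member of a family of super arms with error probability at most $\delta$. The family is usually too large to list, so the policy reaches it through an oracle that optimizes a given weight vector. A standard example is finding the route of least expected delay by probing single links.

Let $w$ be the width of the family and $H$ the sum of the inverse squared gaps of the base arms. CLUCB (Chen et al., 2014) adds up the confidence radii of individual arms, and its leading term is $H_2\log\frac1\delta$ with $H_2=w^2H$. Wang and Zhu (2022) replace the radii by independent Gaussian samples, whose errors partly cancel. They state the bound $O(H_1\log\frac1\delta+H_1\log^2(|\mathcal I|H_1))$ for their policy TS-Explore, where $H_1=wH$ and $\mathcal I$ is the family.

For this bound, TS-Explore uses two resources: $\delta^{-\Omega(1)}$ oracle calls per step, and an oracle that accepts weights of either sign. The second is a real assumption. Shortest simple paths and minimum cuts are easy to find under nonnegative weights and NP-hard to find under signed weights. The earlier combinatorial Thompson sampling policy of Wang and Chen (2018) avoids the issue because its Beta samples lie in $[0,1]$. It is therefore natural to ask whether clipping, Beta sampling or any other modification attains $H_1$ with polynomially many nonnegative queries.

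We show that none does. Either resource suffices for the rate $H_1$, but a policy cannot give up both. The table lists the coefficient of $\log\frac1\delta$, with $\Theta$ referring to the worst case over instances.

| Oracle | Regime | Oracle calls | Coefficient |
|---|---|---|---|
| signed | all | polynomial | $O(H_1)$ |
| nonnegative | $m\ge w^{3+\varepsilon}$ | $m^{\Theta(k)}$, $1\le k\le w$ | $\Theta(H_2/k)$ |
| nonnegative | $m\le w^3/\log^2m$ | polynomial | $\Theta(\sqrt{m/w}\,H_1)$ |

The loss relative to $H_1$ is thus not monotone in the width. It is constant when $w=O(1)$ and when $w=\Theta(m)$, and it peaks at $m^{1/3}$ up to a logarithmic factor.

The lower bound rests on an asymmetry. A large positive weight forces an arm into the oracle's answer, but no nonnegative weight need force an arm out. We use this to hide a nearly optimal super arm that omits a few unknown arms of the optimal one. The difficulty is that the visible super arms must mask it from almost every query while keeping $H_1$ small.

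Our masks need $\Omega(w)$ base arms with small gaps, which limits the loss to $\sqrt{m/w}$. The matching algorithm shows that this limit is inherent. It shrinks empirical means multiplicatively, so its queries stay nonnegative, and it charges the resulting bias to the arms that can be forced.

## 2 Related Works

Chen et al. (2017) prove the instance-wise lower bound $\Omega(H_0\log\frac1\delta)$ for Gaussian rewards, where $H_0\le H_1$ is the value of a convex program. They also show that a $\delta$-independent term $H_0\log|\mathcal I|$ is sometimes necessary. Their efficient algorithm uses additional structure of the family. These lower bounds are purely statistical and cannot exceed order $H_1\log\frac1\delta$ as $\delta\to0$. Ours exceeds it by a factor of up to $w$.

Cao and Krishnamurthy (2019), Katz-Samuels et al. (2020) and Nakamura and Sugiyama (2024) give oracle-based algorithms for general families. Jourdan et al. (2021) and Tzeng et al. (2023) study efficiency under semi-bandit feedback. The maximization oracles in this literature accept signed weights. Chen et al. (2014) and Ben-David and Sabato (2022) also use oracles that can forbid chosen arms, and the generic implementation of such an oracle needs negative weights. We know of no earlier result that quantifies the cost of the sign restriction in pure exploration.

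Several of our tools are borrowed:

- Hiding a random set from an oracle is a standard method (e.g., Goemans et al., 2009). Buchheim (2020) proves oracle lower bounds for robust combinatorial optimization.
- Turning a query lower bound into NP-hardness through list decoding is an idea of Dobzinski and Vondrák (2012).
- Our policy explores and then verifies, as in Karnin (2016) and Chen et al. (2017). It takes from TS-Explore the rule of favoring the least sampled arm in a symmetric difference.
- Our multiplicative shrinkage is analyzed much like implicit exploration (Neu, 2015).

## 3 Model Setting

### 3.1 Combinatorial Pure Exploration

Base arm $j\in[m]$ returns independent rewards in $[0,1]$ with mean $\mu_j$. The family $\mathcal I\subseteq2^{[m]}$ has at least two members. Write $\theta(S)=\sum_{j\in S}\theta_j$, and assume that $\mu(S)$ has a unique maximizer $S^*\in\mathcal I$. Define
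$$\Delta(S)=\mu(S^*)-\mu(S),\qquad \Delta_j=\min_{S:\,j\in S\oplus S^*}\Delta(S),\qquad \Delta=\min_j\Delta_j,$$
where $\oplus$ is the symmetric difference and $\min\emptyset=\infty$. Following Wang and Zhu, let
$$w=\max_{S,S'\in\mathcal I}|S\oplus S'|,\qquad H=\sum_j\Delta_j^{-2},\qquad H_1=wH,\qquad H_2=w^2H.$$
We always have $H_1\ge1$. Indeed, for $S\ne S^*$, each arm of $U=S\oplus S^*$ has gap at most $|U|$, so $H\ge1/|U|\ge1/w$.

The *complexity* of a policy is its number of pulls. Logarithms are natural, and $\mathrm{kl}$ is the Bernoulli divergence.

**Fact 3.1** (Kaufmann et al., 2016, Lemma 1). Run a policy, cut off after a bounded number of pulls, with the same oracle under Bernoulli means $\mu$ and $\lambda$. Let $N_j$ count the pulls of arm $j$. For every event $E$ determined by the run,
$$\sum_j\mathbb E_\mu[N_j]\,\mathrm{kl}(\mu_j,\lambda_j)\ \ge\ \mathrm{kl}(\Pr\nolimits_\mu[E],\Pr\nolimits_\lambda[E])\ \ge\ \Pr\nolimits_\mu[E]\log\frac1{\Pr_\lambda[E]}-\log2 .$$

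### 3.2 Signed and Nonnegative Oracles

An oracle takes $\theta$ and returns a maximizer of $\theta(S)$ over $\mathcal I$. A *signed* oracle accepts every $\theta\in\mathbb R^m$. A *nonnegative* oracle accepts only $\theta\ge0$, which by scaling is equivalent to accepting $[0,1]^m$. A policy is *$\delta$-correct* if, for every instance and every such oracle, it returns a wrong super arm with probability at most $\delta$.

Minimization is covered by complementing every super arm, which preserves gaps and width. The two oracles are equally powerful when all super arms have the same size or when $\mathcal I$ is closed under subsets. Routes and cuts generally have neither property.

## 4 Lower Bounds for Nonnegative Oracles

### 4.1 Instance Framework

Fix positive integers $m,w,k,r,d$ with
$$5\le d\le\min\Big\{\frac{w}{5k},\ \sqrt{\frac{m}{40rw}}\Big\}.\tag{1}$$
Put $s=\lfloor w/(5d)\rfloor$ and $n=ds$. Then $k\le s$ and $w/10<n\le w/5$.

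Split the base arms into $A$, $Z$ and $B$, where $|A|=100rn$, $|Z|=w-2n-k$, and $B$ holds the rest. By (1), $d^2|A|\le m/2$ and $|Z|\le|A|\le m/50$. Hence $|B|\ge d^2|A|$.

Let $S_0=B\cup Z$. For $P\subseteq A$ and $R\subseteq B$, let $S(P,R)=P\cup(B\setminus R)$, so that
$$\theta(S(P,R))-\theta(S_0)=\theta(P)-\theta(R)-\theta(Z).\tag{2}$$
The *visible family* $\mathcal I_0$ consists of $S_0$ and two kinds of super arms:

- the *small* ones, with $|P|=k$ and $R=\emptyset$;
- the *large* ones, with $|P|=k+n$ and $|R|=n$.

For a pair $X=(P,R)$ with $|P|=|R|=k+s$, let $\mathcal I_X=\mathcal I_0\cup\{S(P,R)\}$. We call the added super arm *hidden*.

Rewards are Bernoulli. The means $\mu$ equal $\frac12$ on $A$, $\frac12+\frac{k}{4s}$ on $B$, and $\frac{3k}{4|Z|}$ on $Z$.

### 4.2 Analysis of the Lower Bound

**Theorem 4.1.** *Assume (1) and $\delta\le0.01$. For every $\delta$-correct policy with a nonnegative oracle, there is an instance with $m$ base arms, width $w$ and $\Delta\ge\frac14$ on which the following holds. With probability greater than $\frac12$, the policy makes more than $r^k$ oracle calls or more than $10^{-6}\,d\,H_1\log\frac1\delta$ pulls.*

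**Remark 4.2.** The theorem applies both to bounds in expectation and to bounds holding with probability $1-\delta$. All the instances $(\mathcal I_X,\mu)$ agree up to a relabeling of base arms. The policy may therefore be told $|\mathcal I|$, $w$, $H_1$ and the unlabeled family.

**Corollary 4.3.** *Suppose a policy with a nonnegative oracle is $\delta$-correct for every $\delta$, makes $\mathrm{poly}(m,\frac1\Delta,\log\frac1\delta)$ calls in expectation, and has expected complexity at most $\alpha(m,w)H_1\log\frac1\delta+\mathrm{poly}(m,\frac1\Delta)$ with $\alpha\ge1$. Then*
$$\alpha(m,w)=\Omega\big(\min\{w/\log m,\ \sqrt{m/w}\}\big).$$
*For fixed $\varepsilon>0$ and $m\ge w^{3+\varepsilon}$, moreover, $\alpha(m,w)=\Omega(w)$.*

*Proof.* Choose $\log\frac1\delta=m^{O(1)}$ large enough to exceed the additive term whenever $\Delta\ge\frac14$. By Markov's inequality, with probability at least $\frac12$ the policy makes at most $m^{O(1)}$ calls and at most $8\alpha H_1\log\frac1\delta$ pulls.

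Apply Theorem 4.1 with the largest $d$ allowed by (1). For the first claim take $r=2$ and $k=O(\log m)$. For the second take $r=\lceil m^{\varepsilon/(3+\varepsilon)}\rceil$ and $k=O(1)$. If no $d$ satisfies (1), the claim follows from $\alpha\ge1$. ∎

The second choice of $r$, with general $k$, gives the lower bound in the second row of the table.

**Remark 4.4.** Fix $K\ge1$, and take $d=\lceil10^6K\rceil$, $k=\lfloor w/(5d)\rfloor$ and $r=\lfloor m/(40d^2w)\rfloor$. Once $w$ and $m/w$ are large in terms of $K$, the theorem shows that complexity $KH_1\log\frac1\delta$ requires $(m/w)^{\Omega_K(w)}$ calls. A family of width $w$ has at most $(em/w)^w$ members. So retaining the leading term of TS-Explore is polynomially as expensive as listing the family.

The obstacle persists when the policy sees a full description of the family. We prove the next result in Appendix B.

**Theorem 4.5.** *Fix $\varepsilon\in(0,1]$. Each 3-CNF formula $\varphi$ defines a family $\mathcal I_\varphi$ on $\mathrm{poly}(|\varphi|)$ base arms with the following properties.*

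1. *Given $\varphi$, a nonnegative oracle for $\mathcal I_\varphi$ runs in deterministic polynomial time.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no policy that is given $\varphi$ and $\delta$ is $\delta$-correct on these families with expected running time $\mathrm{poly}(m,\frac1\Delta,\log\frac1\delta)$ and expected complexity $O(w^{2-\varepsilon}H\log\frac1\delta)+\mathrm{poly}(m,\frac1\Delta)$.*

We prove Theorem 4.1 through two lemmas. The first computes $H_1$ and finds nearby means under which the hidden super arm is optimal.

**Lemma 4.6.** *The instance $(\mathcal I_X,\mu)$ has width $w$, optimum $S_0$, minimum gap $k/4$, and*
$$H_1\le\frac{480\,s|B|}{k^2d}.$$
*Let $\mu^X$ be obtained by changing the means on $R$ to $\frac12-\frac{4k}{5(k+s)}$. Under $\mu^X$ the hidden super arm is the unique optimum, and $\mathrm{kl}(\mu_j,\mu^X_j)\le13k^2/s^2$ for $j\in R$.*

*Proof.* Among the members of $\mathcal I_X$, the large super arms are farthest from $S_0$, at distance $|Z|+k+2n=w$. Two members other than $S_0$ are at distance at most $2(k+2n)\le w$. So the width is $w$.

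By (2), the small, large and hidden super arms have gaps
$$\frac k4,\qquad\frac{k(d+1)}4,\qquad\frac{3k}4+\frac{k(k+s)}{4s},$$
respectively. The set $A\cup Z\cup R$ has at most $2|A|$ arms, each of gap at least $k/4$. Every other arm has gap at least $kd/4$. Thus
$$H\le\frac{32|A|}{k^2}+\frac{16|B|}{k^2d^2}\le\frac{48|B|}{k^2d^2},$$
and $w\le10ds$ gives the bound on $H_1$.

Passing to $\mu^X$ lowers $\mu(R)$ by $\frac{k(k+s)}{4s}+\frac{4k}5\le1.3k$. The hidden super arm then beats $S_0$ by $k/20$. The small super arms are unaffected relative to $S_0$. The large ones remain below $S_0$, since their gap was at least $1.5k$.

Each changed mean moves by at most $1.05k/s$ and lands in $[0.1,0.5]$. The bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ finishes the proof. ∎

Say that $\theta$ *exposes* $X$ if, under $\theta$, the hidden super arm is strictly better than every member of $\mathcal I_0$.

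**Lemma 4.7.** *A fixed $\theta\ge0$ exposes a uniformly random $X$ with probability at most $r^{-k}/120$.*

*Proof.* Rank $A$ by decreasing weight and $B$ by increasing weight, breaking ties by index. Call a $(k+s)$-subset of either set *spread* if, for every $j\in[s]$, its $(k+j)$-th element has rank at least $k+jd$.

We first show that $X$ is not exposed if $P$ and $R$ are both spread. Let $\tau_i$ be the sum of the $i$ largest weights in $A$, and let $\sigma$ be the sum of the $n$ smallest weights in $B$.

The first $k$ elements of $P$ weigh at most $\tau_k$ in total. Its $(k+j)$-th element weighs at most the average over the ranks $k+(j-1)d+1,\dots,k+jd$. Therefore
$$\theta(P)\le\tau_k+\frac{\tau_{k+n}-\tau_k}{d}.$$
Likewise, the $(k+j)$-th element of $R$ weighs at least the average over the ranks $(j-1)d+1,\dots,jd$. The first $k$ elements of $R$ have nonnegative weight, and this is the only place where we use $\theta\ge0$. Hence $\theta(R)\ge\sigma/d$, and
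$$\theta(P)-\theta(R)\le\Big(1-\frac1d\Big)\tau_k+\frac1d(\tau_{k+n}-\sigma).\tag{3}$$
By (2), the hidden super arm is worth at most a convex combination of the best small and the best large super arm. So it is not exposed.

It remains to bound the probability that a set is not spread. Failure at index $j$ places at least $k+j$ of its elements among the first $k+jd$ ranks. Since $|B|\ge|A|$, for either $P$ or $R$ this has probability at most
$$\binom{k+s}{k+j}\Big(\frac{k+jd}{|A|}\Big)^{k+j}\le\Big(\frac{2esd}{|A|}\Big)^{k+j}\le(16r)^{-(k+j)}.$$
Summing over $j\ge1$ and over the two sets gives at most $2(16r)^{-k}/15\le r^{-k}/120$. ∎

*Proof of Theorem 4.1.* Fix an oracle for $\mathcal I_0$. The oracle for $\mathcal I_X$ gives the same answer unless the query exposes $X$. Let $T=10^{-6}dH_1\log\frac1\delta$, which does not depend on $X$. Suppose that on every $(\mathcal I_X,\mu)$, the policy stops within $T$ pulls and $r^k$ calls with probability at least $\frac12$.

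Consider the *blind run*, in which the policy uses the oracle for $\mathcal I_0$ and is cut off before exceeding either budget. Write $\Pr_\mu$ and $\Pr_{\mu^X}$ for its laws under the two mean vectors. Let $F_X$ be the event that some query exposes $X$, and let $N_R$ count the pulls on $R$.

The law $\Pr_\mu$ does not depend on $X$. Averaged over $X$, the quantity $\Pr_\mu[F_X]$ is therefore at most $1/120$ by Lemma 4.7, and $\mathbb E_\mu[N_R]$ is at most $2sT/|B|$. By Markov's inequality, some $X$ satisfies both
$$\Pr\nolimits_\mu[F_X]\le\frac1{20}\qquad\text{and}\qquad\mathbb E_\mu[N_R]\le\frac{4sT}{|B|}.$$

Let $E$ be the event that the run outputs $S_0$ and $F_X$ does not occur. Until a query exposes $X$, the blind run coincides with the true run on $\mathcal I_X$. Correctness under $\mu$ and under $\mu^X$ thus gives
$$\Pr\nolimits_\mu[E]\ge\tfrac12-\delta-\tfrac1{20}\ge\tfrac13,\qquad\Pr\nolimits_{\mu^X}[E]\le\delta.$$
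By Fact 3.1 and Lemma 4.6,
$$\frac{52k^2T}{s|B|}\ge\frac13\log\frac1\delta-\log2\ge\frac16\log\frac1\delta.$$
The bound on $H_1$ now yields $T\ge dH_1\log\frac1\delta/(312\cdot480)$, which contradicts the choice of $T$. ∎

## 5 A Matching Pure Exploration Algorithm

### 5.1 Algorithm Framework

Our policy, NN-Explore, chooses a candidate $\hat S$ and pull rates $p\in\mathbb R^m_{>0}$ from pilot samples. It then checks the candidate on fresh samples.

A *test* maps an estimate $x\in[0,1]^m$ and rates $p$ to a finite list of weight vectors. It *passes* if $\hat S$ is a maximizer under each of them, which takes one oracle call per vector to check. Otherwise the oracle returns a *violator*, a super arm strictly better than $\hat S$ under one of the vectors. We use two tests, and both produce only nonnegative vectors.

**The sparse test** has an integer parameter $k\ge1$. For every $z\in\mathbb Z_{\ge0}^m$ with $\sum_jz_j^2\le k$, it contains the vector
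$$\theta^z_j=\begin{cases}\max\{0,\ x_j-(z_j+1)/\sqrt{kp_j}\},&j\in\hat S,\\ x_j+(z_j+1)/\sqrt{kp_j},&j\notin\hat S.\end{cases}$$
There are at most $(m+1)^k$ such vectors.

**The pseudo-count test** depends on a pilot vector $\nu\in[0,1]^m$. For $i\notin\hat S$, let
$$g_i=\min\{\nu(\hat S)-\nu(S): i\in S\in\mathcal I\}.$$
One call at $\nu+(m+1)e_i$ computes $g_i$, or shows that it is infinite. The test is available only if every $g_i$ is positive.

For each $i$ with finite $g_i$, put $h=g_i/4$ and $u_j=1/(hp_j)$. The test contains the vector
$$\theta^i_j=\begin{cases}\dfrac{x_j}{1+u_j},&j\in\hat S,\\[2mm] \dfrac{x_j+u_j}{1+u_j}+h\,\mathbf 1[j=i],&j\notin\hat S,\ g_j\le g_i,\\[2mm] 0,&j\notin\hat S,\ g_j>g_i.\end{cases}$$
In effect, it adds fictitious zero rewards to the arms of $\hat S$ and fictitious unit rewards to their competitors.

**Algorithm 1: NN-Explore** (input $\delta$ and $k$). For $t=1,2,\dots$:

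1. Set $\epsilon_t=2^{-t/2}/m$, $K_t=\lceil\epsilon_t^{-2}\log(32m)\rceil$ and $L_t=m+\log(2t^2/\delta)$.
2. Pull every arm $K_t$ times, obtaining means $\tilde\mu$. Set $\hat S=\mathsf{Oracle}(\tilde\mu)$.
3. Form $\nu$ from $\tilde\mu$ by subtracting $2\epsilon_t$ on $\hat S$, adding $2\epsilon_t$ elsewhere, and clipping to $[0,1]$.
4. For each available test, start from $p_j=1/m$ for all $j$. While the test at $(\nu,p)$ returns a violator $S$, double the smallest $p_j$ with $j\in S\oplus\hat S$. Abandon the test if $\sum_jp_j$ exceeds $2^t$.
5. If no test remains, go to the next round. Otherwise keep one remaining test and its rates $p$.
6. Pull each arm $j$ a further $N_j=K_t+\lceil p_jL_t\rceil$ times, and let $\hat\mu$ be the means of these new samples. If the test passes at $(\hat\mu,p)$, return $\hat S$.

### 5.2 Analysis of NN-Explore

**Theorem 5.1.** *Let $G=\min\{1+w/k,\sqrt{m/w}\}\,H_1$. NN-Explore is $\delta$-correct and makes only nonnegative queries. In expectation, it makes $O((m+1)^{k+1}\log^2(2mG))$ oracle calls and*
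$$O\Big(G\log\frac1\delta+G\big(m^3\log(2m)+\log\log(3G)\big)\Big)$$
*pulls.*

**Remark 5.2.** With $k=1$, the policy meets the hypotheses of Corollary 4.3 with $\alpha=O(\min\{w,\sqrt{m/w}\})$. The two bounds agree within a constant when $m\ge w^{3+\varepsilon}$ or $m\le w^3/\log^2m$, and within $O(\log m)$ always. Our upper bound holds in expectation, and we have not optimized its $\delta$-independent term.

The next statement, proved in Appendix A, shows that the loss comes from the sign restriction.

**Proposition 5.3.** *With a signed oracle, a variant of NN-Explore is $\delta$-correct and attains the bounds of Theorem 5.1 with $G=H_1$ and $k=1$.*

To prove Theorem 5.1, write $\theta\succeq\theta'$ if $\theta_j\ge\theta'_j$ on $\hat S$ and $\theta_j\le\theta'_j$ off $\hat S$. In that case, if $\hat S$ is optimal under $\theta'$, it is optimal under $\theta$. In both tests, each coordinate $\theta_j$ is nondecreasing in $x_j$. Therefore:

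> (M) If a test passes at $(x',p)$ and $x\succeq x'$, then it passes at $(x,p)$.

**Lemma 5.4.** *Condition on everything before step 6 of round $t$. If $\hat S\ne S^*$, the test in step 6 passes with probability at most $2^{m/2}e^{-L_t}$.*

*Proof.* After conditioning, the counts $N_j\ge p_jL_t$ are fixed and the $\hat\mu_j$ are independent.

*Sparse test.* By Hoeffding's lemma, $\xi_j=\sqrt{N_j}(\hat\mu_j-\mu_j)$ is $\frac14$-sub-Gaussian. With $W$ an independent standard normal,
$$\mathbb Ee^{\xi_j^2}=\mathbb Ee^{\sqrt2W\xi_j}\le\mathbb Ee^{W^2/4}=\sqrt2.$$
So, except with probability $2^{m/2}e^{-L_t}$, we have $\sum_jp_j(\hat\mu_j-\mu_j)^2\le1$.

In that case $z_j=\lfloor\sqrt{kp_j}\,|\hat\mu_j-\mu_j|\rfloor$ satisfies $\sum_jz_j^2\le k$. Also $\mu\succeq\theta^z$, where we use $\mu\ge0$ for the clipped coordinates. Passing would make $\hat S$ optimal under $\mu$, which is false.

*Pseudo-count test.* Since $\mu\ge0$ and $\mu(S^*)>\mu(\hat S)$, the set $S^*\setminus\hat S$ is nonempty. Choose $i$ in this set with the largest $g_i$, which is finite, and consider $\theta^i$.

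Put $(Y_j,y_j)=(\hat\mu_j,\mu_j)$ for $j\in\hat S\setminus S^*$, and $(Y_j,y_j)=(1-\hat\mu_j,1-\mu_j)$ for $j\in S^*\setminus\hat S$. With sums taken over $\hat S\oplus S^*$,
$$\theta^i(\hat S)-\theta^i(S^*)=\sum_j\Big(\frac{Y_j}{1+u_j}-y_j\Big)-h-\Delta(\hat S).$$
Passing therefore requires the sum to exceed $h$.

Let $\eta=L_t/h$ and $\lambda_j=\eta/N_j$, so that $\lambda_j\le u_j$. Each $Y_j$ averages $N_j$ independent variables in $[0,1]$ with mean $y_j$. By convexity and the inequality $e^{\lambda/(1+\lambda)}\le1+\lambda$,
$$\mathbb E\exp\frac{\eta Y_j}{1+u_j}\le\Big(1+y_j\big(e^{\lambda_j/(1+\lambda_j)}-1\big)\Big)^{N_j}\le(1+y_j\lambda_j)^{N_j}\le e^{\eta y_j}.$$
By Markov's inequality, the sum exceeds $h$ with probability at most $e^{-\eta h}=e^{-L_t}$. ∎

The next lemma limits how often a rate can be doubled. Primes denote gaps and hardness parameters computed with $\nu$ in place of $\mu$.

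**Lemma 5.5.** *Suppose $\hat S$ is the unique optimum under $\nu$, and let $S$ be a violator at $(\nu,p)$. Then $p_{\min}=\min_{j\in S\oplus\hat S}p_j$ satisfies*
$$p_{\min}<\frac{2w(1+w/k)}{\Delta'(S)^2}\quad\text{for the sparse test},\qquad p_{\min}<\frac{7\sqrt{H_1'}}{\Delta'(S)}\quad\text{for the pseudo-count test}.$$

*Proof.* For the sparse test, clipping only helps $\hat S$. A violation under $\theta^z$ and the Cauchy–Schwarz inequality give
$$\Delta'(S)<\sum_{j\in S\oplus\hat S}\frac{z_j+1}{\sqrt{kp_j}}\le\frac{\sqrt{wk}+w}{\sqrt{kp_{\min}}}.$$
Squaring proves the first bound.

Now suppose $S$ is a violator under $\theta^i$. Put
$$R=\hat S\setminus S,\qquad P=\{j\in S\setminus\hat S:g_j\le g_i\},\qquad u=\frac1{hp_{\min}},\qquad\beta=h\,\mathbf 1[i\in S].$$
If $i\in S$, then $\Delta'(S)\ge g_i=4h$. Hence $\beta\le\min\{h,\Delta'(S)/4\}$ in all cases.

Replacing each $u_j$ by $u\ge u_j$ only helps $S$, so
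$$\frac{\nu(R)}{1+u}<\frac{\nu(P)+u|P|}{1+u}+\beta.$$
Since $\nu(R)-\nu(P)\ge\Delta'(S)$, it follows that
$$\Delta'(S)<u(|P|+h)+\frac{\Delta'(S)}4,\qquad\text{that is,}\qquad p_{\min}<\frac43\cdot\frac{|P|/h+1}{\Delta'(S)}.\tag{4}$$

We bound $|P|$ in two ways. First, $|P|\le w$. Second, every $j\in P$ has $\Delta'_j=g_j\le g_i$, so $|P|\le g_i^2H'$. The geometric mean of these bounds is $|P|\le4h\sqrt{H_1'}$. Substituting this in (4) and using $H_1'\ge1$ proves the second bound. ∎

*Proof of Theorem 5.1.* By Lemma 5.4, the error probability is at most $\sum_t\delta/(2t^2)\le\delta$.

Call round $t$ *accurate* if $\tilde\mu$, and $\hat\mu$ if it is drawn, are within $\epsilon_t$ of $\mu$ in every coordinate. By Hoeffding's inequality, this has probability at least $7/8$ given the earlier rounds. We claim that an accurate round with $2^t\ge57G$ returns an answer.

Since $G\ge H_1\ge\Delta^{-2}$, such a round has $\epsilon_t\le\Delta/(7m)$. Thus $\hat S=S^*$. Moreover $\|\nu-\mu\|_\infty\le3\epsilon_t$, so $\Delta'(S)\ge\Delta(S)/2$ for every $S$. Both tests are therefore available, Lemma 5.5 applies, and $H'\le4H$.

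An arm $j$ is doubled only when it attains $p_{\min}$ for a violator $S$, and then $\Delta'_j\le\Delta'(S)$. Throughout step 4, the sparse test therefore keeps
$$\sum_jp_j\le1+4w(1+w/k)H'\le17(1+w/k)H_1.$$
By Cauchy–Schwarz, the pseudo-count test keeps
$$\sum_jp_j\le1+14\sqrt{H_1'}\sum_j\frac1{\Delta'_j}\le1+14\sqrt{H_1'}\sqrt{mH'}\le57\sqrt{m/w}\,H_1.$$
At least one test is never abandoned, so the test kept in step 5 passes at $(\nu,p)$. Accuracy gives $\hat\mu\succeq\nu$, and by (M) the test passes again in step 6. This proves the claim.

Whether or not it is accurate, round $t$ makes $O(2^t(L_t+m^3\log(2m)))$ pulls. It performs $O(m(t+\log m))$ doublings and hence makes $O((m+1)^{k+1}(t+\log m))$ calls. With $t_0=\lceil\log_2(57G)\rceil$, round $t_0+i$ is reached with probability at most $8^{-i}$. Summing over the rounds gives both bounds. ∎

## 6 Conclusions

The factor of width that TS-Explore saves over CLUCB depends on what the oracle accepts. With polynomially many nonnegative queries, all of it is lost when $m\ge w^{3+\varepsilon}$, and none of it is lost when $m=O(w)$. In between, the loss is $\min\{w,\sqrt{m/w}\}$ up to a logarithmic factor.

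Our lower bounds concern policies for general families, and the hard families are not sets of paths or cuts. Policies that exploit such structure may do better. It also remains open to remove the logarithmic gap near $m=w^3$ and to obtain the upper bound with probability $1-\delta$.

## Appendix A: Proof of Proposition 5.3

A signed oracle can force any arm in or out. It therefore computes
$$g_i=\min\{\nu(\hat S)-\nu(S):i\in S\oplus\hat S\}$$
for every base arm $i$. Run Algorithm 1 with the following single test, available when all $g_i$ are positive. For each $i$ with finite $g_i$, define $h$ and $u_j$ as before and build $\theta^i$ in three steps.

1. If $g_j\le g_i$, give arm $j$ weight $x_j/(1+u_j)$ when $j\in\hat S$, and $(x_j+u_j)/(1+u_j)$ otherwise.
2. Subtract $h$ from the weight of arm $i$ if $i\in\hat S$, and add $h$ otherwise.
3. If $g_j>g_i$, give arm $j$ weight $m+h$ when $j\in\hat S$, and $-(m+h)$ otherwise.

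Property (M) still holds. The pseudo-count part of Lemma 5.4 holds with the same proof, once $i$ is chosen to maximize $g_i$ over $\hat S\oplus S^*$.

By step 3, a violator $S$ under $\theta^i$ has $g_j\le g_i$ for every $j\in S\oplus\hat S$. The derivation of (4) applies with $P=S\setminus\hat S$ and $\beta=h\,\mathbf 1[i\in S\oplus\hat S]$. Since $|P|\le w$ and $h\le w/4$, it gives
$$p_{\min}<\frac{7w}{g_i\,\Delta'(S)}\le\frac{7w}{(\Delta_j')^2}\qquad\text{for every }j\in S\oplus\hat S.$$
So an accurate round with $2^t\ge57H_1$ keeps $\sum_jp_j\le1+14H_1'\le57H_1$. The rest of the proof of Theorem 5.1 is unchanged. ∎

## Appendix B: Proof of Theorem 4.5

We replace the random hidden super arm by encodings of satisfying assignments. An expander ensures that every encoding a query could expose can be found efficiently.

**Fact B.1** (Guruswami et al., 2009, Theorem 1.3, with $\alpha=1$ and $\epsilon=\frac12$). For $2\le K\le2^\ell$, there is a polynomial-time computable map $\Gamma:\{0,1\}^\ell\times[D]\to\mathbb Z_M$ with $D=O((\ell\log K)^2)$ and $M\le D^2K^2$, such that $|\Gamma(V\times[D])|\ge DK/2$ for every set $V$ of $K$ strings.

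**The family.** Let $\varphi$ have $\ell$ variables, padded so that $\ell$ is large. Put $n=\ell^{\lceil4/\varepsilon\rceil}$ and apply Fact B.1 with $K=5n$. Set $\kappa=\ell D=O(\ell^3\log^2\ell)$ and $k=\kappa-1\le n$.

Let $U=[\ell]\times[D]\times\mathbb Z_M$. For $z\in\{0,1\}^\ell$, let $z^{(j)}$ keep the first $j$ bits of $z$ and set the others to zero. For $c\in\mathbb Z_M$, define the $\kappa$-element set
$$C(z,c)=\{(j,\ y,\ \Gamma(z^{(j)},y)+c):j\in[\ell],\ y\in[D]\}.$$

Take disjoint sets of base arms $A=U$, $B=U\times[n^2]$ and $Z$, with $|Z|=k$. Then $m=\mathrm{poly}(\ell)$. The family $\mathcal I_\varphi$ contains $S_0$ and the small and large super arms defined in Section 4.1. It also contains the hidden super arms
$$S\big(C(z,0),\ C(z,c)\times\{e\}\big)\qquad\text{for all satisfying }z,\ c\in\mathbb Z_M,\ e\in[n^2].$$

**Lemma B.2.** *Given $c$ and a set $Y\subseteq U$ with $|Y|\le2n$, all $z$ with $C(z,c)\subseteq Y$ can be listed in polynomial time.*

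*Proof.* Call a prefix of length $j$ *alive* if all its triples at levels $1,\dots,j$ lie in $Y$. If $K$ prefixes of length $j$ were alive, Fact B.1 would give $|Y|\ge K/2>2n$. So fewer than $K$ are alive at each length, and we can list them by extending one bit at a time. ∎

**The oracle.** Given $\theta\ge0$, let $A'$ hold the $k+n$ heaviest arms of $A$, and let $B'$ hold the $n$ lightest arms of $B$. Using Lemma B.2 for each $(c,e)$ and evaluating $\varphi$, list all hidden super arms with $P\subseteq A'$ or $R\subseteq B'$. Return the best among these, $S_0$, the best small super arm and the best large super arm.

An unlisted hidden super arm has an element of $P$ outside $A'$ and an element of $R$ outside $B'$. Since $|P|=k+1$ and $\theta\ge0$, in the notation of Lemma 4.7,
$$\theta(P)\le\tau_k+\frac{\tau_{k+n}-\tau_k}{n},\qquad\theta(R)\ge\frac\sigma n.$$
This gives (3) with $d=n$, so the unlisted super arm is no better than the answer. This proves part 1.

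**The reduction.** Use Bernoulli means $\frac12$ on $A$, $\frac34$ on $B$, and $\frac12+\frac1{4k}$ on $Z$. The small, large and hidden super arms have gaps $\frac14$, $\frac{n+1}4$ and $\frac{3\kappa-1}4$. So $S^*=S_0$ and $\Delta=\frac14$. If $\varphi$ is unsatisfiable, then $w\le6n$ and
$$H\le16(|A|+k)+\frac{16|B|}{n^2}\le48\kappa M.$$

Suppose a policy as in part 2 exists. Choose $\log\frac1\delta=\mathrm{poly}(m)$, at least $m$ and at least the additive term at $\Delta=\frac14$. For unsatisfiable $\varphi$, the expected complexity is then at most $T/10$ for some
$$T=O\big(n^{2-\varepsilon}\kappa M\log\tfrac1\delta\big).$$
Simulate the policy for at most $T$ pulls and at most ten times its bound on expected running time. Declare $\varphi$ unsatisfiable exactly when the simulation outputs $S_0$. This takes polynomial time, with negligible error in simulating the rewards.

If $\varphi$ is unsatisfiable, we declare so with probability at least $0.8-\delta$.

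Now let $z$ satisfy $\varphi$, and let $q$ be the probability that we declare $\varphi$ unsatisfiable. The $Mn^2$ sets $C(z,c)\times\{e\}$ are disjoint. One of them, $R$, therefore receives at most $T/(Mn^2)$ pulls in expectation.

Lower the means on $R$ to $1/(8\kappa)$, at a divergence of at most $\log(6\kappa)$ per pull. The corresponding hidden super arm now beats $S_0$ by $\frac18$. A sufficiently small perturbation of the means makes the optimum unique, keeps it different from $S_0$, and adds at most $1$ to the total divergence of $T$ pulls.

Under the new means, the policy outputs $S_0$ with probability at most $\delta$. By Fact 3.1,
$$q\log\frac1\delta-\log2\le1+\frac{T\log(6\kappa)}{Mn^2}=1+O\Big(\frac{\kappa\log\kappa}{n^{\varepsilon}}\Big)\log\frac1\delta.$$
Since $n^\varepsilon\ge\ell^4$ and $\kappa\log\kappa=O(\ell^3\log^3\ell)$, we obtain $q=o(1)$. Hence 3-SAT is in BPP, which proves part 2. ∎
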